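# Bayesian Games without $\epsilon$-equilibria for Large $\epsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian games with a common prior, finitely many actions and payoffs in $[0,1]$. For every $n\ge3$ and every $\epsilon<1-2/n$ we construct such a game with $n$ players, and large action sets, that has no $\epsilon$-equilibrium in measurable strategies. For three players this covers every $\epsilon<1/3$. With $q\ge2$ actions per player and sufficiently many players we reach every $\epsilon<1-1/q$. The second bound is optimal, and the first cannot be raised beyond $1-1/n$. Assuming the axiom of choice, each of these games has a non-measurable pure equilibrium that pays $1$ to every player at every state.

**Key words:** Bayesian games, approximate equilibria, measurability, free semigroup actions

## 1 Introduction

How far from equilibrium can measurability force the players of a game to be? The question needs a scale, so all payoffs in this paper lie in $[0,1]$. Every profile is then a $1$-equilibrium, and we ask how much better one can always do.

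A *Bayesian game* has a standard Borel space of states with a common prior, and finitely many players. Each player has a finite set of actions and a Borel payoff function of the state and the actions. She observes her *type*, a Borel function of the state. A strategy assigns a mixed action to each type, and we call it *measurable* if it is Borel. Completing the prior would change nothing below.

A *Harsanyi $\epsilon$-equilibrium* is a measurable profile in which no player can raise her expected payoff by more than $\epsilon$ with another measurable strategy. A *Bayesian equilibrium* is a profile, measurable or not, that is optimal for each player at each of her types.

Milgrom and Weber (1985) obtained measurable equilibria under an absolute continuity condition on the prior. Simon (2003) found a game with no measurable equilibrium. Hellman (2014) found one in which no measurable profile is even approximately optimal at every type. Simon and Tomkowicz (2018) then excluded Harsanyi $\epsilon$-equilibria, in a game with three players and two actions that nevertheless has Bayesian equilibria. Their $\epsilon$ is $1/1000$ and their payoffs reach $2000$, so on our scale their bound is below $10^{-6}$.

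Later work concerned the structure behind such examples. Hellman and Levy (2022) proved that purely atomic games with a hyperfinite common knowledge relation have Harsanyi $\epsilon$-equilibria for all $\epsilon>0$. Simon and Tomkowicz (2022) and Batu, Simon and Tomkowicz (2023) extended non-existence to finitely additive notions of measurability, again for sufficiently small $\epsilon$. We know of no earlier determination of how large $\epsilon$ can be.

We prove the following, using only the payoffs $0$ and $1$.

* For $n\ge3$ and $\epsilon<1-2/n$, some $n$-player game has no Harsanyi $\epsilon$-equilibrium (Theorem 1).
* For $q\ge2$, $\epsilon<1-1/q$ and all sufficiently large $n$, some symmetric $n$-player game with $q$ actions has no Harsanyi $\epsilon$-equilibrium (Theorem 2).
* With the axiom of choice, these games have pure Bayesian equilibria that pay $1$ to everyone at every state (Theorem 3).

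Familiar arguments always give a Harsanyi $(1-1/n)$-equilibrium and a Harsanyi $(1-1/q)$-equilibrium. So the worst case for $q$ actions, over all numbers of players, is exactly $1-1/q$. The worst case for $n$ players, over all finite action sets, is $1-\Theta(1/n)$. Compared with the game of Simon and Tomkowicz (2018), the first theorem needs more actions and the second needs more players.

The closest quantitative results we know concern computation in finite games, where equilibria always exist. Deligkas, Fearnley, Hollender and Melissourgos (2023) identified $1/2$ as the threshold of hardness for two-action graphical games. Deng, Li, Wang and Zhang (2026) amplified hardness to every $\epsilon<1$ by using many players. Like the latter authors, and Feder, Nazerzadeh and Saberi (2007) before them, we compare a low average payoff with a high payoff from deviating.

Several other ingredients are borrowed. The shift space and the parity rule come from Simon and Tomkowicz (2018). Random perturbations that discourage mixing go back to Harsanyi (1973) and also appear in Simon and Tomkowicz (2022). Our critic is paid a version of the gap function of Nikaidô and Isoda (1955). Lemma 3 uses the hidden index argument of communication complexity; compare Miltersen, Nisan, Safra and Wigderson (1998). The second game conceals a player's depth, as in Rubinstein (1989), and reads mixed actions from groups of players, as in Chen, Cheng and Tang (2017).

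Section 2 defines the two games, and Sections 3 and 4 prove the two non-existence theorems. Section 5 gives the Bayesian equilibria and the upper bounds. Section 6 lists open questions.

## 2 The Games

### Trees

Let $d\ge2$, and let $\Xi$ be a finite set of at least two *labels*. A *tree* $x$ assigns a label $x^v$ to every finite word $v$ in the letters $1,\dots,d$. The empty word is $e$. Define the shifts by $(T_vx)^u=x^{vu}$, and let $m$ be the measure that makes the labels independent and uniform.

We discard the trees for which $T_vx=T_{vu}x$ for some $v$ and some $u\ne e$. They form a Borel null set, since this equality forces $x^v=x^{vu}=x^{vuu}=\cdots$. The remaining set $X$ is mapped into itself by all shifts. The root label $x^e$ and the subtrees $T_1x,\dots,T_dx$ are independent, and each subtree has law $m$.

Let $\mathcal F_L$ be generated by the labels of the words of length less than $L$. Thus $\mathcal F_0$ is trivial. For bounded Borel $f$, martingale convergence gives $E[f\mid\mathcal F_L]\to f$ in $L^1$.

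### A round

For the first game take $d=2$. The root label of $x$ is a pair $(s(x),w(x))$ with
$$s(x)\in\{-1,1\},\qquad w(x)\in\Big\{\frac{i}{128}-\frac12:\ 0\le i\le127\Big\}.$$
A *card* is an element of $X^2$, and an *answer* is an element of $\{-1,1\}^2$.

In a *round*, two specified players are the *contestants* and a third is the *critic*. Nature makes the following independent draws:

* a tree $x$ with law $m$;
* a fair choice of one contestant as the *guesser*, the other being the *sender*;
* a uniform *slot* $k\in\{1,2\}$;
* a *spare tree* with law $m$ for each player.

The sender's card is $(T_1x,T_2x)$. The guesser's card has $x$ in slot $k$ and her spare tree in the other slot. Every other player, including the critic, has $x$ in the first slot and her spare tree in the second. Each card has law $m^2$ whatever the guesser and the slot are, so a contestant's card reveals neither.

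Each player answers her card. If the sender answers $(b_1,b_2)$, the *target* is
$$t=s(x)b_1b_2.$$
The *guess* $a$ is the $k$-th entry of the guesser's answer. The *counter-guess* $a'$ is the first entry of the critic's answer if the guesser is the lower-numbered contestant, and the second entry otherwise. The guesser transfers
$$(a'-a)(t-w(x))\tag{1}$$
points to the critic. This number lies in $[-3,3]$.

The *record* of the round consists of the guesser's name, $k$, $x^e$, $b_1$, $b_2$, $a$ and $a'$. There are finitely many possible records. Every player can recover $x$ from her own card and the record.

### The first game

The game $\Gamma(n,R,N)$ has $n\ge3$ players. For each triple of players and each of its members, schedule $R$ rounds with that member as critic and the other two as contestants. Put these $Q=3R\binom n3$ rounds in a fixed order. Nature's draws for different rounds are independent.

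For each player and each round, nature makes a list of $N$ cards. The player's true card is placed at a uniformly random position, and the other positions hold decoys with law $m^2$. All positions and decoys are drawn independently, also across players. A player's type is her $Q$ lists. She is not told the true positions.

The players move once and simultaneously. An action is a function that assigns an answer to every tuple
$$(r;\ p_1,\dots,p_r;\ h),$$
where $r\le Q$, the $p_j$ lie in $\{1,\dots,N\}$, and $h$ is a sequence of records for the rounds before $r$. There are finitely many actions.

Given the state and the actions, the rounds are evaluated in order. A player's answer in round $r$ is the value of her action at her own true positions in rounds $1,\dots,r$ and the records obtained so far.

A player's *balance* in a triple is the net number of points she receives in the $3R$ rounds of that triple. Her payoff is $1$ if her balance is strictly positive in every triple containing her. It is also $1$ if the guess equals the target in all $Q$ rounds. Otherwise it is $0$.

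### The second game

The game $\Gamma'(q,M,n)$ has $n$ players and a common action set $C$ of size $q\ge2$. Here $M\ge2$ is an integer. Put $\zeta=1/M$, choose $d\ge2$ with $(1-\zeta)^d\le\zeta^2$, and put $K=2qdM$.

For $\alpha\in\{0,1/K,\dots,(K-1)/K\}$ and a probability vector $p\in\Delta(C)$, define the rounding
$$[p]_\alpha=\big(\lfloor Mp(a)+\alpha\rfloor\big)_{a\in C}\in\{0,\dots,M\}^C.$$
The labels are all pairs $\xi=(\alpha,\varphi)$, where $\varphi$ is any function from $(\{0,\dots,M\}^C)^d$ to $C$. Write
$$\Psi(\xi;p_1,\dots,p_d)=\varphi([p_1]_\alpha,\dots,[p_d]_\alpha).$$

Nature draws a tree $x$ and words $v_1,\dots,v_n$, all independently. The length of $v_i$ is uniform on $\{0,\dots,M-1\}$, and $v_i$ is uniform among the words of that length. The type of player $i$ is $T_{v_i}x$. She is not told $v_i$.

For $k\le d$, the $k$-th *group* of player $i$ consists of the players $j$ with $v_j=v_ik$. If one of her groups is empty, her payoff is $1$. Otherwise let $\hat p_k$ be the empirical distribution of the actions in her $k$-th group. She receives $1$ if her action is $\Psi(x^{v_i};\hat p_1,\dots,\hat p_d)$, and $0$ if it is not.

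## 3 No Harsanyi $\epsilon$-equilibria for $\epsilon<1-2/n$

The balances in a triple add up to zero, so they cannot all be positive. We show that nevertheless each player, replying to given measurable strategies, can make all her own balances positive with high probability.

We begin with a single round. Call the contestants $1$ and $2$, and write $j'$ for the one other than $j$. The first lemma is a version of the parity obstruction of Simon and Tomkowicz.

**Lemma 1.** *Let $c_1,c_2:X\to\{-1,1\}$ be Borel, and put $\pi_j(x)=s(x)c_{j'}(T_1x)c_{j'}(T_2x)$. Then $m(c_j\ne\pi_j)>1/8$ for some $j$.*

**Proof.** Suppose not, so that $E|c_j-\pi_j|\le1/4$ for both $j$. Put $c_j^L=E[c_j\mid\mathcal F_L]$ and $\beta_L=\max_jE|c_j^L|$. Since $E\pi_j=0$, we have $\beta_0\le1/4$. Independence of the root label and the two subtrees gives
$$E[\pi_j\mid\mathcal F_{L+1}](x)=s(x)\,c^L_{j'}(T_1x)\,c^L_{j'}(T_2x),$$
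and hence $\beta_{L+1}\le\beta_L^2+1/4$. By induction $\beta_L\le1/2$ for all $L$. But martingale convergence gives $\beta_L\to1$. $\square$

Suppose that the players in a round answer independently, each using a Borel kernel from cards to answers. Let $\tau_j(x)$ be the expected target given $x$ when $j$ is the guesser. Define
$$c_j(x)=\begin{cases}1&\text{if }\tau_j(x)\ge w(x),\\-1&\text{otherwise.}\end{cases}$$
This function is determined by the kernel of $j'$ alone. Put $\delta=2^{-15}$.

**Lemma 2.** *For all such kernels the following hold.*

*(a) If contestant $j$ answers each card $(y,z)$ with $(c_j(y),c_j(z))$, she receives at least $0$ points in expectation.*

*(b) If the critic answers each card $(x,z)$ with $(c_1(x),c_2(x))$, she receives at least $\delta$ points in expectation.*

*(c) The guess differs from the target with probability at least $\delta/3$.*

**Proof.** Condition on $j$ being the guesser. Given $x$, the target is independent of $(a,a')$. So the expectation of (1) is
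$$E\big[(a'-a)(\tau_j(x)-w(x))\big].$$
If $a=c_j(x)$, the integrand is never positive. A sender neither pays nor receives points, and (a) follows.

If instead $a'=c_j(x)$, the expectation is
$$G_j=2E\big[\,|\tau_j-w|\,\mathbf 1\{a\ne c_j(x)\}\big]\ge0.$$
Let $e_j$ be the probability that $a\ne c_j(x)$ when $j$ guesses. We claim that $e_j>1/64$ for some $j$.

The number $e_{j'}$ is the average, over the two slots, of the probability that the answer of $j'$ to a card with law $m^2$ disagrees with $c_{j'}$ in that slot. She uses the same kernel as sender. Therefore, when $j$ guesses,
$$P(t\ne\pi_j(x))\le P(b_1\ne c_{j'}(T_1x))+P(b_2\ne c_{j'}(T_2x))=2e_{j'}.$$
Wherever $c_j(x)\ne\pi_j(x)$ we have $\pi_j(x)\tau_j(x)\le|w(x)|\le1/2$, and so
$$P(t\ne\pi_j(x)\mid x)=\frac{1-\pi_j(x)\tau_j(x)}2\ge\frac14.$$
Thus $m(c_j\ne\pi_j)\le8e_{j'}$, and Lemma 1 proves the claim.

Now $\tau_j$ depends only on $s(x)$, $T_1x$ and $T_2x$, so it is independent of $w$. At most one value of $w$ lies at distance less than $1/256$ from a given number. Hence $m(|\tau_j-w|<1/256)\le1/128$. For the index $j$ of the claim,
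$$G_j\ge\frac2{256}\Big(\frac1{64}-\frac1{128}\Big)=2^{-14}.$$
The critic expects $(G_1+G_2)/2$, which proves (b).

Finally, (1) is at most $0$ when $a=t$, and is always at most $3$. So (b) gives $P(a\ne t)\ge\delta/3$. This probability does not depend on the critic's kernel, which proves (c). $\square$

We want to apply Lemma 2 to one round after another. The obstacle is that a player holds all her lists from the start, and could use early answers to tell the others about later cards. The decoys make this ineffective.

Fix a player, and let $Y_1,\dots,Y_Q$ be her true cards. They are independent with law $m^2$. Inserting her true positions $p_1,\dots,p_r$ into her action leaves a function $A_r$ from sequences of earlier records to answers. We call $A_r$ her *table* for round $r$. The sequence $A=(A_1,\dots,A_Q)$ lies in a finite set $\mathcal A$ that does not depend on $N$. The records, and so the payoffs, are determined by nature's draws for the rounds and the players' tables.

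A measurable strategy induces a conditional law $\Lambda(\cdot\mid Y)$ of $A$ given $Y=(Y_1,\dots,Y_Q)$. A *causal rule* is a way of generating tables in which each $A_r$ is a Borel function of $Y_1,\dots,Y_r$ and one private uniform random variable $U$.

**Lemma 3.** *For every measurable strategy there is a causal rule whose conditional law $\tilde\Lambda$ satisfies*
$$E\,d_{TV}\big(\Lambda(\cdot\mid Y),\tilde\Lambda(\cdot\mid Y)\big)\le\gamma:=\sqrt{\frac{Q\log|\mathcal A|}{2N}}.$$

**Proof.** We write $I$ for mutual information, with natural logarithms. Fix $r<Q$. For $0\le\ell<N$, let $Y^{(\ell)}$ be the sequence of cards at positions $p_{r+1}+\ell,\dots,p_Q+\ell$, taken modulo $N$, in the lists $r+1,\dots,Q$. Thus $Y^{(0)}=Y_{>r}$.

True cards and decoys have the same law. So the positions $p_{>r}$ are uniform and independent of the lists, the action and $p_{\le r}$ taken together. It follows that the law of $(Y_{\le r},A_{\le r},Y^{(\ell)})$ does not depend on $\ell$. Moreover $Y_{\le r},Y^{(0)},\dots,Y^{(N-1)}$ are mutually independent. The chain rule therefore gives
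$$N\,I(A_{\le r};Y_{>r}\mid Y_{\le r})\le I(A_{\le r};Y^{(0)},\dots,Y^{(N-1)}\mid Y_{\le r})\le\log|\mathcal A|.$$

Define the causal rule by drawing each $A_r$ in turn from its original conditional law given $(A_{<r},Y_{\le r})$. The expected relative entropy of $\Lambda(\cdot\mid Y)$ with respect to $\tilde\Lambda(\cdot\mid Y)$ is
$$\sum_{r<Q}I(A_r;Y_{>r}\mid A_{<r},Y_{\le r})\le\sum_{r<Q}I(A_{\le r};Y_{>r}\mid Y_{\le r})\le\frac{Q\log|\mathcal A|}{N}.$$
The inequalities of Pinsker and Jensen complete the proof. $\square$

Positions, decoys and private randomisation are independent across players. So, given nature's draws for the rounds, the players' sequences of tables are independent, each with its law $\Lambda(\cdot\mid Y)$. Replacing strategies one at a time gives the following consequence.

$(*)$ *If some or all players are switched to the causal rules of Lemma 3, the probability of any event determined by the records changes by at most $n\gamma$.*

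Conversely, suppose a Borel rule gives a player's answer in each round $r$ as a function of $Y_1,\dots,Y_r$ and the earlier records. Such a rule is causal, and a pure measurable strategy implements it exactly. At the entry $(r;p_1,\dots,p_r;h)$, the strategy applies the rule to $h$ and the cards at those positions.

Let $H_r$ consist of the trees $x$ and the records of the rounds before $r$. Every player can compute $H_r$ from her earlier true cards and the records.

**Lemma 4.** *Suppose all players use causal rules. Given $H_r$, round $r$ has the law of a single round in which the players answer independently according to kernels $\kappa_i^{H_r}$. The kernel $\kappa_i^{H_r}$ can be chosen as a Borel function of $H_r$ that depends only on the rule of player $i$.*

**Proof.** Let $Z$ consist of the trees $x$, the guessers and the slots of the earlier rounds. Let $V_i$ consist of the private variable $U_i$ and the earlier spare trees of player $i$. Then $Z,V_1,\dots,V_n$ are independent, and the earlier tables of $i$ are functions of $(Z,V_i)$.

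Fix $Z$ and a sequence of records $h$ consistent with it. The actual records equal $h$ exactly when each player's tables, evaluated along $h$, produce the signs that $h$ attributes to her. This event has the form
$$\bigcap_i\{V_i\in B_i(Z,h)\},$$
where $B_i(Z,h)$ is defined by the rule of $i$ alone. Hence the $V_i$ remain independent given $H_r=(Z,h)$. The conditional law of $V_i$ is the normalised restriction of its law to $B_i(Z,h)$. If that set is null, we use the unrestricted law.

Nature's draws for round $r$ are independent of all these variables. The answer of $i$ is a function of $Z$, $h$, $V_i$ and her new card. Averaging over the conditional law of $V_i$ gives the required kernel. $\square$

**Theorem 1.** *Let $n\ge3$ and $\eta>0$. There are $R$ and $N$ such that, for every measurable profile of $\Gamma(n,R,N)$:*

*(a) each player has a measurable reply with expected payoff at least $1-\eta$;*

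*(b) the expected payoffs of the $n$ players add up to at most $2+\eta$.*

*Consequently, for every $\epsilon<1-2/n$ there is an $n$-player Bayesian game with finitely many actions and payoffs in $\{0,1\}$ that has no Harsanyi $\epsilon$-equilibrium.*

**Proof.** Fix a measurable profile and take the causal rules of Lemma 3.

For (a), let the opponents of player $i$ use their causal rules. In round $r$, player $i$ computes $H_r$ and their kernels from Lemma 4. If she is a contestant she answers as in Lemma 2(a), and if she is the critic she answers as in Lemma 2(b). In other rounds she answers $(1,1)$. As noted above, a pure measurable strategy implements this rule.

Fix a triple containing $i$, and let $g_r$ be her net receipt in a round $r$ of that triple. Then $|g_r|\le3$, and $g_r$ is determined by $H_{r+1}$. By Lemmas 2 and 4, $E[g_r\mid H_r]\ge0$ in all $3R$ rounds, and $E[g_r\mid H_r]\ge\delta$ in the $R$ rounds where she is critic.

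The differences $g_r-E[g_r\mid H_r]$ are orthogonal and have second moments at most $9$. Her balance can be non-positive only if their sum is at most $-R\delta$. By Chebyshev's inequality this has probability at most $27/(R\delta^2)$.

She belongs to fewer than $n^2$ triples. By $(*)$, her reply earns at least
$$1-\frac{27n^2}{R\delta^2}-n\gamma\tag{2}$$
against the original strategies.

For (b), let everyone use the causal rules. By Lemmas 2(c) and 4, all $Q$ guesses are correct with probability at most $(1-\delta/3)^Q$. If some guess is wrong, at most two players are paid, since three paid players would all have positive balances in their common triple. By $(*)$, the original expected payoffs add up to at most
$$2+n(1-\delta/3)^Q+n^2\gamma.\tag{3}$$

Choose $R$ large, which fixes $Q$ and $\mathcal A$, and then choose $N$ large. This makes (2) at least $1-\eta$ and (3) at most $2+\eta$, for all profiles at once.

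In every measurable profile some player now earns at most $(2+\eta)/n$, and so can gain at least $1-2/n-2\eta$. This exceeds $\epsilon$ when $\eta$ is small enough. $\square$

## 4 No Harsanyi $\epsilon$-equilibria for $\epsilon<1-1/q$

We turn to $\Gamma'(q,M,n)$. When $n$ is large, a player's groups reveal the average strategy of the population at the subtrees of her type. She can then predict which action will be paid. The next lemma shows that the average strategy itself chooses that action little more often than chance would.

**Lemma 5.** *Let $\sigma:X\to\Delta(C)$ be Borel, and put*
$$g(x)=\Psi(x^e;\sigma(T_1x),\dots,\sigma(T_dx)).$$
*Then $V:=\int\sigma(x)(g(x))\,dm(x)\le1/q+3\zeta$.*

**Proof.** An *$L$-pair* consists of two random trees $x,x'$ with law $m$ that share their labels at words of length less than $L$ and are otherwise independent. For such a pair put
$$D_L=E\|\sigma(x)-\sigma(x')\|_\infty,\qquad P_L=P(g(x)=g(x')).$$
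Martingale convergence gives $D_L\to0$.

Let $\nu_L$ be the conditional law of $g(x)$ given $\mathcal F_L$, and let $u$ be the uniform vector on $C$. Then $E\|\nu_L-u\|_2^2=P_L-1/q$. A probability vector has Euclidean norm at most $1$, so
$$E\,\sigma(x')(g(x))=E\big\langle E[\sigma\mid\mathcal F_L],\nu_L\big\rangle\le\frac1q+\sqrt{P_L-\frac1q}.$$
Therefore
$$D_L\ge V-\frac1q-\sqrt{P_L-\frac1q}.\tag{4}$$

Suppose that $V>1/q+3\zeta$. We prove by induction that $P_L\le1/q+\zeta^2$ for all $L$. The function $\varphi$ in the root label is uniform and independent of its argument. So $g(x)$ is uniform, and $P_0=1/q$.

Assume the bound for $L$. By (4), $D_L\ge2\zeta$. As the distance never exceeds $1$, an $L$-pair satisfies $\|\sigma(x)-\sigma(x')\|_\infty\ge\zeta$ with probability at least $\zeta$. Two vectors at such a distance have different roundings for every $\alpha$.

In an $(L+1)$-pair the root label $(\alpha,\varphi)$ is shared, and the $d$ pairs of subtrees are independent $L$-pairs. So the two arguments of $\varphi$ coincide with probability at most $(1-\zeta)^d\le\zeta^2$. These arguments are independent of $\varphi$, whose values at distinct arguments agree with probability $1/q$. Hence $P_{L+1}\le1/q+\zeta^2$.

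Now (4) gives $D_L\ge2\zeta$ for all $L$, contradicting $D_L\to0$. $\square$

**Theorem 2.** *Let $q,M\ge2$. For all sufficiently large $n$ and every measurable profile of $\Gamma'(q,M,n)$:*

*(a) each player has a measurable reply with expected payoff at least $1-3/M$;*

*(b) the average of the players' expected payoffs is at most $1/q+6/M$.*

*Consequently, for every $\epsilon<1-1/q$ and all sufficiently large $n$, there is a symmetric $n$-player Bayesian game with $q$ actions per player and payoffs in $\{0,1\}$ that has no Harsanyi $\epsilon$-equilibrium.*

**Proof.** Let $\sigma=\frac1n\sum_j\sigma_j$ be the average strategy, and define $g$ as in Lemma 5. Fix a player $i$ and write $y=T_{v_i}x$ for her type, which has law $m$. Let $\mathcal E_i$ be the event that her groups are all non-empty and her paid action is $g(y)$. This event does not involve her own action. We show that $P(\mathcal E_i)\ge1-3\zeta$ for large $n$, by bounding three sources of failure.

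First, $v_i$ has the maximal length $M-1$ with probability $\zeta$.

Second, fix $x$ and a shorter word $v_i$. Each other player belongs to the $k$-th group independently, with a probability $\rho\ge1/(Md^M)$. The number of members of that group who play $a$ is a sum of independent indicators. Its mean is within $1$ of $n\rho\,\sigma(T_ky)(a)$, and its variance is at most $n$. By Chebyshev's inequality, outside an event of probability at most $\zeta$, all her groups are non-empty and
$$\|\hat p_k-\sigma(T_ky)\|_\infty\le\frac1{MK}\qquad(k=1,\dots,d).\tag{5}$$
This holds for all $n$ above a bound that depends only on $q$, $M$ and $d$.

Third, suppose (5) holds and let $\alpha$ be the shift in the root label of $y$. The roundings $[\hat p_k]_\alpha$ and $[\sigma(T_ky)]_\alpha$ can differ in coordinate $a$ only if the interval
$$M\sigma(T_ky)(a)+\alpha+\Big(-\frac1K,\frac1K\Big]$$
contains an integer. For fixed $T_ky$ this happens for two of the $K$ values of $\alpha$. Since $\alpha$ is independent of the subtrees, it happens for some $k$ and $a$ with probability at most $2qd/K=\zeta$.

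Thus $P(\mathcal E_i)\ge1-3\zeta$, and the pure reply $g$ proves (a). The original payoff of $i$ is at most $\int\sigma_i(y)(g(y))\,dm(y)+3\zeta$. Averaging over $i$ and applying Lemma 5 proves (b).

Some player can therefore gain at least $1-1/q-9/M$, which exceeds $\epsilon$ for large $M$. $\square$

## 5 Bayesian equilibria and upper bounds

The equilibria of both games come from colourings of $X$. Here we use the axiom of choice, through Tychonoff's theorem.

**Lemma 6.** *For every non-empty finite set $C$ and every $\Phi:\Xi\times C^d\to C$, there is a function $c:X\to C$ with*
$$c(x)=\Phi(x^e,c(T_1x),\dots,c(T_dx))\qquad\text{for all }x\in X.$$

**Proof.** Each equation defines a closed subset of the compact space $C^X$. By the definition of $X$, the directed graph with edges $x\to T_kx$ has no directed cycle. So the equations at finitely many points can be solved: colour all other points arbitrarily, and then colour each of the given points after its subtrees. Compactness gives a solution of all the equations. $\square$

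**Theorem 3.** *Each game $\Gamma(n,R,N)$ and $\Gamma'(q,M,n)$ has a pure Bayesian equilibrium that pays $1$ to every player at every state.*

**Proof.** For the first game, take $c:X\to\{-1,1\}$ with $c(x)=s(x)c(T_1x)c(T_2x)$. At the entry $(r;p_1,\dots,p_r;h)$, let each player look at the card $(y,z)$ in position $p_r$ of her $r$-th list. She answers $(c(y),c(z))$ if she is a contestant in round $r$, and $(c(y),c(y))$ otherwise. In every round both the guess and the target equal $c(x)$, so everyone is paid.

For the second game, let $\Phi(\xi,a_1,\dots,a_d)$ be the value of $\Psi(\xi;\cdot)$ at the point masses on $a_1,\dots,a_d$, and take $c$ from Lemma 6. Let every player of type $y$ play $c(y)$. All members of her $k$-th group then play $c(T_ky)$. Either one of her groups is empty or her action is the paid one.

No payoff exceeds $1$, so no deviation gains at any state. Conditional expectations cause no difficulty either. Given a player's type and any action of hers, her payoff against these profiles depends only on finitely many finite-valued draws of nature. $\square$

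With the parameters chosen in Theorems 1 and 2, these profiles cannot be measurable, since they would then be Harsanyi $0$-equilibria.

It remains to show how little room there is for larger $\epsilon$. Part (b) below is the argument that Briest, Goldberg and Röglin (2008) and Hémon, de Rougemont and Santha (2008) gave for finite games.

**Proposition.** *Consider a Bayesian game with finitely many actions and payoffs in $[0,1]$.*

*(a) If each player has at most $q$ actions, there is a Harsanyi $(1-1/q)$-equilibrium.*

*(b) If there are $n$ players, there is a Harsanyi $(1-1/n)$-equilibrium.*

**Proof.** Against measurable strategies a pure measurable best reply exists: at each type take the first action that maximises the conditional expected payoff.

For (a), let everyone mix uniformly. Each type plays her best action with probability at least $1/q$. So each player earns at least $1/q$ times her best reply payoff, and can gain at most $1-1/q$.

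For (b), we show by induction on $k$ that, for any fixed measurable strategies of the later players, the first $k$ players have measurable strategies from which none of them can gain more than $1-1/k$. For $k=1$ take a best reply.

For $k>1$, fix any measurable strategy $f$ of player $k$ and apply the hypothesis to the first $k-1$ players. Let $f'$ be a best reply of player $k$ to the result, and let her use $(1-1/k)f+(1/k)f'$. She can gain at most $1-1/k$. The gain of an earlier player from any fixed deviation is affine in the strategy of $k$, so it is at most
$$\Big(1-\frac1k\Big)\Big(1-\frac1{k-1}\Big)+\frac1k=1-\frac1k.\qquad\square$$

## 6 Conclusion: open questions

Let $\epsilon(n,q)$ be the infimum of the numbers $\epsilon$ such that every Bayesian game with $n$ players, at most $q$ actions each and payoffs in $[0,1]$ has a Harsanyi $\epsilon$-equilibrium. We have proved that
$$\sup_n\epsilon(n,q)=1-\frac1q\quad(q\ge2),\qquad 1-\frac2n\le\sup_q\epsilon(n,q)\le1-\frac1n\quad(n\ge3).$$

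What is the exact value of $\sup_q\epsilon(3,q)$? The same question can be asked for two players, where our construction does not apply because it needs a critic.

How fast does $\epsilon(n,2)$ approach $1/2$? The second game needs enough players to fill every node of a large finite tree, and far fewer may suffice.

Can the same bounds be reached with finite information sets? In both of our games the information sets are uncountable. In the first this comes from the private decoys and spare trees, whose independence keeps two opponents from correlating against a third player.
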